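# A Sobolev Threshold for Expected Controller Suboptimality in Analytic Control-Affine Problems with Quadratic Input Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller synthesized from an approximate value function is nearly optimal when the error is small in $W^{1,\infty}$, but need not be when it is small in $W^{1,p}$ with $p<\infty$. We ask which norms $W^{s,p}$, with $1\le s,p<\infty$, guarantee performance when the initial state is random, with a bounded and compactly supported density. We consider smooth approximations in finite horizon problems with analytic control-affine dynamics, independent input fields, quadratic input cost and a compact convex input set. Let $r$ be the strong accessibility rank. We show that the expected suboptimality tends to zero with the error if $s\ge2$ or $(s-1)p>r$. In particular, $W^{2,1}$ suffices in every dimension. The condition is also necessary if the value function lies in $W^{s,p}$ and the optimal input is initially unsaturated with positive probability. When that probability is one and the condition fails, any Lipschitz feedback can be imitated by controllers synthesized from polynomials that converge to the value function. For smooth value functions with unsaturated optimal feedback, we show that the corresponding threshold for the Hamilton-Jacobi-Bellman residual is $s=\min\{2,r/p\}$.

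## I. Introduction

Consider a finite horizon Optimal Control Problem (OCP) whose Value Function (VF), $V^*$, has been approximated by a function $J$. A controller is obtained by minimizing the Hamiltonian with $\nabla J$ in place of $\nabla V^*$. Jones and Peet [1] bounded the suboptimality of this controller by the $L^\infty$ norm of the Hamilton-Jacobi-Bellman (HJB) residual, and hence by $\|J-V^*\|_{W^{1,\infty}}$. They also gave a scalar example in which convergence in $W^{1,p}$, $p<\infty$, gives no guarantee.

Regression methods, however, minimize integral norms, and some now fit Hessians as well as gradients [2]. To recover the bound of [1] from a mean-square norm by Sobolev embedding requires about $n/2$ further derivatives in state dimension $n$. We ask how many derivatives are needed if performance, like the error, is measured on average.

The closest guarantees we know of retain a pointwise hypothesis. Liu [3] bounds optimality gaps by pointwise bounds on the residual. Kunisch and Vásquez-Varas [4] obtain bounds that are integrated over the initial state, with constants depending on a pointwise upper bound for the Hessian of the approximation. The $L^1$ theory of Lin and Tadmor [5] also assumes semiconcavity. For a class of second order HJB equations, Wang et al. [6] show that stability under $L^p$ residuals requires $p$ to grow with the dimension.

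The closest argument comes from geometry. Jerrard and Maor [7], [8] proved that the $W^{\sigma,p}$ geodesic distance on the diffeomorphism group of an $n$-manifold vanishes exactly when $\sigma<1$ and $\sigma p\le n$. We borrow their strategy of first squeezing volume onto a thin set and then transporting that set. The fact that one derivative of the velocity detects squeezing goes back to Michor and Mumford [9]. In those works the velocity field is arbitrary. Here it can be altered only through the gradient of a scalar function acting on the input channels, of which there may be just one.

Our main result, Theorem 1, concerns analytic control-affine OCPs with quadratic input cost (Definition 1). It shows that convergence in $W^{s,p}$ guarantees expected performance if $s\ge2$ or $(s-1)p>r$, where $r$ is the strong accessibility rank. It also shows that this condition is necessary when $V^*\in W^{s,p}$ and the optimal input is initially unsaturated with positive probability. Theorem 2 treats the HJB residual when $V^*$ is smooth and the optimal feedback is unsaturated.

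**Notation:** We write $|\cdot|$ for Euclidean norms and Lebesgue measure, and $P_U$ for projection onto a closed convex set $U$. The operators $\nabla$ and $\nabla^2$ act on the state. Smooth means $C^\infty$, and $\mathrm{ad}_FY=[F,Y]$. Positive constants $c,C$ may change from line to line. For non-integer $s$, $W^{s,p}$ is the Sobolev-Slobodeckij space.

We use the following standard facts for $1\le p<\infty$ on bounded convex domains [10]. Functions in $W^{s,p}$ can be extended to the whole space, and smooth changes of coordinates give equivalent norms on compact sets. The $p$-th power of the norm controls the integral of the $p$-th powers of the norms on parallel slices. If $\sigma p>d$, then $W^{\sigma,p}(\mathbb R^d)\subset L^\infty$. Finally, for integers $j\ge0$ and $0\le\sigma\le1$,
$$\|v\|_{W^{j+\sigma,p}}\le C\|v\|_{W^{j,p}}^{1-\sigma}\|v\|_{W^{j+1,p}}^{\sigma}.\tag{1}$$

## II. Optimal Control Problems

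We study the OCP
$$\begin{aligned}V^*(t_0,x_0):=\inf_u\ &\int_{t_0}^T\Big(\ell(t,x(t))+\tfrac12|u(t)|^2\Big)dt+g(x(T))\\ \text{subject to }\ &\dot x=a(x)+B(x)u,\quad x(t_0)=x_0,\end{aligned}\tag{2}$$
where the admissible inputs are the measurable functions with values in $U\subset\mathbb R^m$.

**Definition 1.** OCP (2) is of *class A* if:

1. $U$ is compact and convex, with nonempty interior.
2. $a$ and $B=[b_1,\dots,b_m]$ are real analytic on $\mathbb R^n$ and grow at most linearly, and $B(x)$ has rank $m\ge1$ for all $x$.
3. $\ell$ and $g$ are $C^2$.

For such problems $V^*$ is locally Lipschitz, and it is locally semiconcave in $x$, uniformly in $t$ [11]. Define the Hamiltonian and the HJB residual by
$$H(t,x,u,q):=\ell+\tfrac12|u|^2+q^\top(a+Bu),\qquad E_J:=\partial_tJ+\min_{u\in U}H(t,x,u,\nabla J).$$
Then $E_{V^*}=0$ wherever $V^*$ is differentiable.

**Definition 2.** A *controller* is a locally Lipschitz map $\kappa:[0,T]\times\mathbb R^n\to U$. Its closed-loop flow from time $0$ is $X^\kappa_t$, and its inputs are $u_{\kappa,x}(t):=\kappa(t,X_t^\kappa(x))$. A *candidate VF* is a smooth function $J$ on $[0,T]\times\mathbb R^n$. Its controller is the minimizer of the Hamiltonian,
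$$\pi_J:=P_U(-B^\top\nabla J).$$

Closed-loop solutions are therefore unique. The map $(t,x)\mapsto(t,X_t^\kappa(x))$ is locally bi-Lipschitz, so it and its inverse preserve null sets.

**Definition 3** ([12]). Let $\mathcal L_0$ be the smallest linear space of vector fields that contains $b_1,\dots,b_m$ and is closed under brackets with $a,b_1,\dots,b_m$. The *strong accessibility rank* and the *regular set* are
$$r:=\max_x\dim\mathcal L_0(x),\qquad O:=\{x:\dim\mathcal L_0(x)=r\}.$$

By analyticity, $O$ is open and has full measure. For a linear system, $r$ is the rank of the Kalman matrix and $O=\mathbb R^n$.

**Adapted coordinates.** The fields $\partial_t+a,b_1,\dots,b_m$ generate a Lie algebra of rank $1+\dim\mathcal L_0(x)$ at $(t,x)$. By Nagano's theorem [13], $\mathbb R^{1+n}$ is partitioned into integral manifolds of this algebra, called leaves. Every trajectory stays in one leaf, so $O$ is invariant. By the Frobenius theorem, near each point of $\mathbb R\times O$ there are coordinates $(t,y,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^{n-r}$ in which the leaves are locally the level sets of $z$. We call these coordinates *adapted*. If $r=n$, the variable $z$ is absent.

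## III. A Sharp Threshold for the Expected Performance of Controllers

Fix a probability measure $\mu$ on $\mathbb R^n$ with bounded density and compact support. Fix an open ball $\Omega$ such that all admissible trajectories from $\operatorname{supp}\mu$ stay in a compact subset of $\Omega$, and put $Q:=(0,T)\times\Omega$.

The loss $L(\kappa,x)\ge0$ is the cost of $u_{\kappa,x}$ minus $V^*(0,x)$. It is bounded on $\operatorname{supp}\mu$, uniformly in $\kappa$. The expected loss is
$$\bar L(\kappa):=\int L(\kappa,x)\,d\mu(x).$$
The initially unsaturated states form the set
$$S:=\{x:\ V^*(0,\cdot)\text{ is differentiable at }x,\ -B(x)^\top\nabla V^*(0,x)\in\operatorname{int}U\}.$$

We state the main result now and prove it at the end of the section. Without the hypothesis $V^*\in W^{s,p}(Q)$, no candidate would have finite error.

**Theorem 1.** *Suppose OCP (2) is of class A, $1\le s,p<\infty$, and $V^*\in W^{s,p}(Q)$.*

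1. *Suppose $s\ge2$ or $(s-1)p>r$. Then $\bar L(\pi_{J_k})\to0$ whenever candidates $J_k$ converge to $V^*$ in $W^{s,p}(Q)$. If $s\ge2$, or if $\operatorname{supp}\mu\subset O$, there is $C$ such that every candidate satisfies*
$$\bar L(\pi_J)\le C\|J-V^*\|_{W^{s,p}(Q)}^{\min\{p,2\}}.\tag{3}$$

2. *Suppose $s<2$ and $(s-1)p\le r$. Then for every controller $\kappa$ there are polynomials $J_k\to V^*$ in $W^{s,p}(Q)$ with*
$$\int_S\int_0^T|u_{\pi_{J_k},x}(t)-u_{\kappa,x}(t)|\,dt\,d\mu(x)\to0.\tag{4}$$
*For a suitable $\kappa$, they satisfy $\liminf_k\bar L(\pi_{J_k})\ge\mu(S)\,T\operatorname{diam}(U)^2/20$.*

Throughout, $e:=J-V^*$. We begin with a standard estimate along trajectories.

**Lemma 1.** *For a class A problem and $1\le\gamma\le2$, every candidate $J$ satisfies*
$$L(\pi_J,x)\le C\int_0^T|\nabla e(t,X_t^{\pi_J}(x))|^\gamma dt\quad\text{for a.e. }x\in\operatorname{supp}\mu.$$

*Proof.* For a.e. $x$, the function $V^*$ is differentiable at almost every point of the trajectory. Put $u^*:=P_U(-B^\top\nabla V^*)$. The chain rule and the HJB equation give
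$$L(\pi_J,x)=\int_0^T\big(H(\cdot,\pi_J,\nabla V^*)-H(\cdot,u^*,\nabla V^*)\big)dt.$$
Since $H(\cdot,\pi_J,\nabla J)\le H(\cdot,u^*,\nabla J)$, the integrand is at most $\nabla e^\top B(u^*-\pi_J)$. Finally, $|u^*-\pi_J|\le\min\{|B^\top\nabla e|,\operatorname{diam}U\}$. ∎

Lemma 1 cannot be integrated over $x$ directly, because the closed loop may concentrate probability where the error is large. The next result bounds the probability of such concentration. It allows $V^*$ to have kinks.

**Proposition 1.** *For a class A problem, $1\le\gamma\le2$ and $\Lambda\ge0$, there is $C$ such that every candidate satisfies*
$$\bar L(\pi_J)\le C\int_Q\varphi_J^\gamma,\qquad\varphi_J:=|\nabla e|+\max\{\lambda_{\max}(\nabla^2J)-\Lambda,\,0\}.$$

*Proof.* The map $P_U$ is $1$-Lipschitz and is the gradient of a convex function. Hence any mollification $\tilde P$ of it takes values in $U$ and satisfies $0\preceq D\tilde P\preceq I$. On $Q$,
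$$\operatorname{div}\big(a+B\tilde P(-B^\top\nabla J)\big)\ge-\operatorname{tr}\big(D\tilde P\,B^\top\nabla^2J\,B\big)-C(1+|\nabla J|)\ge-C_1(1+\varphi_J).$$
Passing to the limit in distributions, the field $F:=a+B\pi_J$ satisfies $\operatorname{div}F\ge-C_1(1+\varphi_J)$ a.e.

Write $X_t$ for its flow and put
$$w(t,x):=\exp\int_0^t\big(C_1+\operatorname{div}F(t',X_{t'}(x))\big)dt'.$$
Liouville's formula for Lipschitz fields gives $w=\exp(C_1t)\det DX_t$ a.e. Moreover,
$$\partial_tw^{1/\gamma}\ge-C_1\varphi_J(t,X_t)\,w^{1/\gamma},\qquad w(0,x)=1.$$
We claim that for a.e. $x\in\operatorname{supp}\mu$,
$$L(\pi_J,x)\le C\int_0^T\varphi_J(t,X_t(x))^\gamma\,w(t,x)\,dt.\tag{5}$$
If $w^{1/\gamma}>1/2$ on $[0,T]$, this follows from Lemma 1. Otherwise $C_1\int_0^T\varphi_Jw^{1/\gamma}dt\ge1/2$. By Hölder's inequality the integral in (5) is then bounded below, and (5) holds because $L$ is bounded.

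Integrating (5) against the bounded density of $\mu$ and changing variables by $X_t$ completes the proof. ∎

For the converse we construct a small potential that squeezes most of a cell onto an arbitrarily thin set. Weighted Gramians are a classical source of stabilizing feedback [14]. We use a weight that vanishes to infinite order, so that the support of the potential shrinks faster than its gain grows.

Let $D\subset\mathbb R^r\times\mathbb R^{n-r}$ be a compact box and $0<\tau\le1$. Let $b(t,y,z)$ be a smooth $r\times m$ matrix such that, for some $k$,
$$\operatorname{rank}[b,\partial_tb,\dots,\partial_t^kb]=r\quad\text{on }[0,\tau]\times D.\tag{6}$$
Define
$$\omega(t):=\exp\Big(\frac{-1}{\tau-t}\Big),\qquad M(t,y,z):=\int_t^\tau\omega(t')\,(bb^\top)(t',y,z)\,dt'.$$
By (6), $M$ is positive definite for $t<\tau$. For $\xi_0=(y_0,z_0)\in\operatorname{int}D$ and small $\delta$, define the *cell*
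$$\mathcal C(\xi_0,\delta):=\{(y,z):|z-z_0|\le\delta,\ (y-y_0)^\top M(0,y_0,z)^{-1}(y-y_0)\le\delta^2\}.$$

**Lemma 2.** *Fix $0<\theta<1$ and $1\le p<\infty$. There are $C,\delta_0>0$ with the following property. For every cell $\mathcal C(\xi_0,\delta)\subset\operatorname{int}D$ with $\delta\le\delta_0$, and every $\eta>0$, there is a smooth $\phi$ with compact support in $[0,\tau)\times\operatorname{int}\mathcal C(\xi_0,\delta)$ such that:*

*(a) $|\nabla\phi|\le C\delta$, and for $j=0,1,2$,*
$$\|\phi\|^p_{W^{j,p}}+\big\|\partial_t\phi-\tfrac12|b^\top\nabla_y\phi|^2\big\|^p_{W^{j,p}}\le C\delta^{n+(2-j)p}.$$

*(b) Every solution of $\dot y=-bb^\top\nabla_y\phi$, $\dot z=0$ that starts in $\mathcal C(\xi_0,\theta\delta)$ at time $0$ satisfies $|y(\tau)-y_0|\le\eta$.*

*Proof.* Translate $\xi_0$ to the origin and take $\delta_0\le1$. Write $h:=\tau-t$, $b_0:=b(t,0,z)$, $M:=M(t,0,z)$ and $P:=M/\omega$.

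We first bound $P$. By (6), for each unit vector $v$ the degree $k$ Taylor polynomial of $b_0^\top v$ in time has a coefficient of size at least $c$. Equivalence of norms on polynomials then gives
$$\int_t^{t+d}|b_0^\top v|^2dt'\ge cd^{2k+1}$$
for small $d\le h$. By monotonicity this holds for all $d\le h$ after decreasing $c$. On $[t,t+h^2/2]$ we have $\omega\ge\omega(t)/3$. Since $\omega$ decreases,
$$ch^{4k+2}I\preceq P\preceq CI.\tag{7}$$
The $z$-derivatives of $P$ are bounded, and $\partial_tP=h^{-2}P-b_0b_0^\top$. Thus each derivative of $P^{-1}$ is bounded by a constant times a power of $1/h$.

Choose a smooth $\chi$ that equals $1$ on $(-\infty,(1+\theta^2)/2]$ and $0$ near $[1,\infty)$. Choose a smooth $\alpha$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $h_0>0$ put
$$R:=y^\top M^{-1}y,\qquad\phi:=\alpha(h/h_0)\,\chi(|z|^2/\delta^2)\,\chi(R/\delta^2)\,\omega R.$$
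As $M$ decreases in time, $\phi$ has the required support.

Let $l:=\delta\sqrt\omega$. On the support of $\phi$ we have $|y|\le Cl$, and $R/\delta^2=(y/l)^\top P^{-1}(y/l)$. Also $\dot l=-l/(2h^2)$, and the derivatives of $\alpha$ contribute only where $h_0\le h\le2h_0$. Consequently
$$|\partial_t^iD^j_{y,z}\phi|\le Ch^{-N}l^{2-j}\qquad(i+j\le3),$$
with $C,N$ independent of $\xi_0,\delta,h_0$. By the product rule, $\partial_t\phi-\frac12|b^\top\nabla_y\phi|^2$ obeys bounds of the same form for $i+j\le2$. At time $t$ the support has measure at most $C\delta^n\omega^{r/2}$. Any positive power of $\omega$ times any power of $1/h$ is bounded, so (a) follows.

For (b), put $\zeta:=M^{-1}y$. As long as $h\ge2h_0$ and $R<(1+\theta^2)\delta^2/2$, we have $\nabla_y\phi=2\omega\zeta$ along the solution. Using $|b-b_0|\le C|y|$ and (7),
$$\dot R=\omega|b_0^\top\zeta|^2-4\omega|b^\top\zeta|^2\le C\omega|y|^2|\zeta|^2\le C\omega\,|P|\,|P^{-1}|\,R^2\le CR^2.$$
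Hence $R\le\theta^2\delta^2+C\delta^4$. For small $\delta_0$ this is below $(1+\theta^2)\delta^2/2$, so the estimate persists until $h=2h_0$. At that time $|y|\le C\sqrt{\omega(\tau-2h_0)}$. By (a), the remaining displacement is at most $Ch_0$. Taking $h_0$ small proves (b). ∎

**Proof of Theorem 1.** Part 1 proves the first statement. For the second, Part 2 chooses coordinates that move with the desired closed loop, Part 3 squeezes the initial distribution, and Part 4 steers it. Lemmas 3 and 4 are in the appendices.

**Part 1 of Proof:** Put $\gamma:=\min\{p,2\}$. If $s\ge2$, let $\Lambda$ be a semiconcavity constant of $V^*$ on $Q$. Then $\varphi_J\le|\nabla e|+|\nabla^2e|$ a.e., and Proposition 1 gives (3).

Suppose $s<2$ and $(s-1)p>r$, and let $K\subset O\cap\operatorname{supp}\mu$ be compact. Apply Lemma 3 to $\nabla e(t,\cdot)$ with $\sigma=s-1$, and integrate in time. With Lemma 1, this gives
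$$\bar L(\pi_J)\le C_K\|e\|_{W^{s,p}(Q)}^\gamma+C\mu(\mathbb R^n\setminus K),$$
where $C$ does not depend on $K$. Since $\mu(O)=1$, the last term can be made arbitrarily small. If $\operatorname{supp}\mu\subset O$, we take $K=\operatorname{supp}\mu$.

**Part 2 of Proof:** Suppose now that $s<2$ and $(s-1)p\le r$, and fix $\varepsilon>0$. By mollification and Gronwall's inequality we may assume that $\kappa$ is smooth. It also suffices to construct a smooth $J$. Indeed, polynomial approximation in $C^2(\bar Q)$ changes its $W^{s,p}$ error and its inputs from $\operatorname{supp}\mu$ arbitrarily little.

Compose $V^*$ with the contraction of ratio $1-\rho$ about the center of $Q$, and mollify at scale $\rho^2$. This gives candidates $V_\rho$ that converge to $V^*$ in $W^{s,p}(Q)$ as $\rho\to0$. By uniform semiconcavity, any limit of gradients $\nabla V^*(t',x')$ as $(t',x')\to(0,x)$ is a supergradient of $V^*(0,\cdot)$ at $x$. Hence $\nabla V_\rho(0,x)\to\nabla V^*(0,x)$ for $x\in S$.

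For a candidate $J$ write
$$F_J:=\partial_t+a-BB^\top\nabla J.\tag{8}$$
Apply Lemma 4 to $V_\rho$, with $\rho$ and then $\lambda$ small. We obtain a candidate $J_0$ with $\|J_0-V^*\|_{W^{s,p}(Q)}\le\varepsilon$ and an open set $G\subset O$ with $\mu(S\setminus G)\le\varepsilon$, such that on $\{0\}\times G$,
$$-B^\top\nabla J_0\in\operatorname{int}U,\qquad\operatorname{span}\{\mathrm{ad}_{F_{J_0}}^jb_i:j\ge0,\ i\le m\}=\mathcal L_0(x).\tag{9}$$

Choose finitely many disjoint compact sets $D_i\subset G$ that are boxes in adapted coordinates at time $0$, with $\mu(G\setminus\bigcup_iD_i)\le\varepsilon$. For small $\tau$, (9) persists up to time $2\tau$ along the integral curves of $F_{J_0}$ starting near these boxes. By compactness, brackets of bounded order suffice.

Choose a smooth $\vartheta:[0,T]\to[0,1]$ that vanishes for $t\le3\tau/2$ and equals $1$ for $t\ge2\tau$. The controller
$$\tilde\kappa:=(1-\vartheta)\pi_{J_0}+\vartheta\kappa$$
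is smooth near its trajectories from the boxes. Take $\tau$ so small that $\tau\operatorname{diam}U\le\varepsilon$ and $\|u_{\tilde\kappa,x}-u_{\kappa,x}\|_{L^1}\le\varepsilon$ for $x\in\operatorname{supp}\mu$.

For $\xi=(y,z)$ near $D_i$, give the point $(t,X^{\tilde\kappa}_t(\xi))$ the coordinates $(t,y,z)$. The tubes over different boxes are disjoint because the flow is injective. A flow tangent to an involutive distribution preserves that distribution, so these coordinates are adapted. Thus $B$ is represented by an $r\times m$ matrix $b$ of rank $m$ in the $y$ directions, and the system becomes
$$\dot y=b(t,y,z)(u-\tilde\kappa),\qquad\dot z=0.$$
For $t<3\tau/2$ the field $F_{J_0}$ is $\partial_t$ in these coordinates, so (9) implies (6). Finally, for any smooth $v$,
$$\pi_{J_0+v}=P_U(\tilde\kappa-d-b^\top\nabla_yv),\qquad d:=\tilde\kappa+B^\top\nabla J_0,\tag{10}$$
and $d=0$ for $t\le3\tau/2$. From now on, constants may depend on these choices.

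**Part 3 of Proof:** Each cell lies between two concentric balls of radius comparable to $\delta$, so Vitali's covering theorem applies to cells. Also $|\mathcal C(\xi,\theta\delta)|/|\mathcal C(\xi,\delta)|\to\theta^n$ uniformly as $\delta\to0$.

Fix $\theta$ sufficiently close to $1$. For every small $\delta$ there are then finitely many disjoint cells $\mathcal C(\xi_\nu,\delta_\nu)$ inside the boxes, with $\xi_\nu=(y_\nu,z_\nu)$ and $\delta_\nu\le\delta$, such that
$$\mu(S\setminus A)\le3\varepsilon,\qquad A:=\bigcup_\nu\mathcal C(\xi_\nu,\theta\delta_\nu).$$
Let $\phi$ be the sum of the potentials given by Lemma 2, with accuracy $\eta$ to be chosen last. Their supports are disjoint and $\sum_\nu\delta_\nu^n\le C$. Hence $\|\phi\|_{W^{j,p}(Q)}\le C\delta^{2-j}$ for $j=0,1,2$, and (1) gives
$$\|\phi\|_{W^{s,p}(Q)}\le C\delta^{2-s},\qquad|\nabla\phi|\le C\delta,\tag{11}$$
uniformly in $\eta$.

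Fix $\delta$, and the corresponding cells, so that:

- $\|\phi\|_{W^{s,p}(Q)}\le\varepsilon$;
- $\tilde\kappa-b^\top\nabla_y\phi\in\operatorname{int}U$ on each $[0,\tau]\times D_i$;
- the inputs of $\tilde\kappa$ from any two points of one cell differ by at most $\varepsilon$ in $L^1$.

By (10), the closed loop of $J_0+\phi$ on $[0,\tau]$ is the system in Lemma 2(b). It brings each $(y,z)\in\mathcal C(\xi_\nu,\theta\delta_\nu)$ within distance $\eta$ of $(y_\nu,z)$.

**Part 4 of Proof:** Let $q_\nu(t,z)$ be the value of $-b(b^\top b)^{-1}d$ at $(t,y_\nu,z)$. With $\chi$ as in Lemma 2, put
$$\psi_\rho:=\sum_\nu\chi\Big(\frac{|z-z_\nu|^2}{\delta_\nu^2}\Big)\chi\Big(\frac{|y-y_\nu|^2}{\rho^2}\Big)\,q_\nu(t,z)^\top(y-y_\nu).$$
For small $\rho$ each summand is supported in the tube over its own cell. The function $\psi=\psi_\rho$ vanishes for $t\le3\tau/2$ and satisfies
$$d+b^\top\nabla_y\psi=0\quad\text{whenever }y=y_\nu,\ |z-z_\nu|\le\theta\delta_\nu.\tag{12}$$
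The cells are now fixed. Derivatives of $\psi_\rho$ of order $j$ are $O(\rho^{1-j})$, and its support has measure $O(\rho^r)$. By (1),
$$\|\psi_\rho\|_{W^{s,p}(Q)}=O(\rho^{1-s+r/p}).\tag{13}$$

If $(s-1)p<r$, this tends to zero. If $(s-1)p=r$, then $p>1$, so $W^{s,p}(Q)$ is reflexive. The functions $\psi_\rho$ are bounded in this space and tend to zero in $L^p$, so they tend to zero weakly. By Mazur's lemma, finite convex combinations of them tend to zero in norm, and these combinations still satisfy (12). In either case we can fix a smooth $\psi$ that vanishes for $t\le3\tau/2$, satisfies (12), and has $\|\psi\|_{W^{s,p}(Q)}\le\varepsilon$.

Set $J:=J_0+\phi+\psi$, so that $\|J-V^*\|_{W^{s,p}(Q)}\le3\varepsilon$. On $[\tau,T]$ we have $J=J_0+\psi$, which does not depend on $\eta$. By (10) and (12), the trajectory of $\pi_J$ from $(\tau,y_\nu,z)$ is that of $\tilde\kappa$, with the same input, whenever $|z-z_\nu|\le\theta\delta_\nu$. Choose $\eta$ so small that moving such a starting point by $\eta$ changes the subsequent input by at most $\varepsilon$ in $L^1$. Adding the four input errors,
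$$\|u_{\pi_J,x}-u_{\kappa,x}\|_{L^1}\le4\varepsilon\quad\text{for }x\in A\cap\operatorname{supp}\mu.$$
Since $\mu(S\setminus A)\le3\varepsilon$ and $U$ is bounded, letting $\varepsilon\to0$ proves (4).

The cost is Lipschitz in the admissible input with respect to $L^1$. Hence (4) implies $\int_SL(\pi_{J_k},x)\,d\mu\to\int_SL(\kappa,x)\,d\mu$. Choose $u_0\pm v\in U$ with $2|v|=\operatorname{diam}U$, and take $\kappa=u_0+v\sin(Nt)$. As $N\to\infty$, its cost tends uniformly on $\operatorname{supp}\mu$ to the cost of $u_0$ plus $T|v|^2/4$. For large $N$ its loss is therefore at least $T\operatorname{diam}(U)^2/20$. ∎

## IV. A Performance Bound in Terms of the HJB Residual

Unlike the error, the residual can be evaluated without knowing $V^*$. Put
$$\mathcal R_{s,p}(J):=\|E_J\|_{W^{s,p}(Q)}+\|J(T,\cdot)-g\|_{W^{s,p}(\Omega)}.$$

**Theorem 2.** *Suppose OCP (2) is of class A, $V^*\in C^\infty(\bar Q)$, and $-B^\top\nabla V^*\in\operatorname{int}U$ on $\bar Q$. Let $s\ge0$ and $1\le p<\infty$.*

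1. *There is $C$ such that $\bar L(\pi_J)\le C\mathcal R_{2,1}(J)$ for every candidate $J$.*
2. *If $s\ge2$ or $sp>r$, then $\mathcal R_{s,p}(J_k)\to0$ implies $\bar L(\pi_{J_k})\to0$.*
3. *If $s<2$ and $sp<r$, then for every controller $\kappa$ there are candidates with $\mathcal R_{s,p}(J_k)\to0$ and $\bar L(\pi_{J_k})\to\bar L(\kappa)$.*

**Part 1 of Proof:** Put $f^*:=a-BB^\top\nabla V^*$ and $\Gamma:=|\nabla e|+|\nabla^2e|$. There is $c_0\in(0,1)$ such that $-B^\top\nabla J\in\operatorname{int}U$ wherever $\Gamma<2c_0$ in $\bar Q$. There the closed-loop field is $F=f^*-BB^\top\nabla e$, and
$$E_J=\partial_te+\nabla e^\top f^*-\tfrac12|B^\top\nabla e|^2.$$
Differentiate this identity once and twice in $x$. The highest order terms are $(\partial_t+F\cdot\nabla)\nabla e$ and $(\partial_t+F\cdot\nabla)\nabla^2e$, and all other terms are $O(\Gamma)$. Thus, along closed-loop trajectories in $\Omega$ and while $\Gamma\le c_0$,
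$$|\dot\Gamma|\le C(\Gamma+|\nabla E_J|+|\nabla^2E_J|),\qquad|F-f^*|+|\operatorname{div}(F-f^*)|\le C\Gamma.\tag{14}$$

For $\xi\in\Omega$, follow the closed-loop trajectory $Y_t(\xi)$ backward from $Y_T(\xi)=\xi$. Stop as soon as $\Gamma\ge c_0$, or the trajectory meets $\partial\Omega$, or $t=0$. Call the stopping time $t_\xi$. By (14), $\det DY_t(\xi)$ lies between positive constants on $[t_\xi,T]$. Define
$$\Theta(\xi):=\Gamma(T,\xi)+\int_{t_\xi}^T(|\nabla E_J|+|\nabla^2E_J|)(t,Y_t(\xi))\,dt.$$
Gronwall's inequality and a change of variables by the injective maps $Y_t$ give
$$\sup_{t_\xi\le t\le T}\Gamma(t,Y_t(\xi))\le C\Theta(\xi),\qquad\int_\Omega\Theta\le C\mathcal R_{2,1}(J).\tag{15}$$

Let $Z$ be the set of $\xi$ whose trajectories reach time $0$ inside $\Omega$ with $\Gamma<c_0$ throughout. We show that $Y_0(Z)$ carries most of $\mu$. Choose a smooth $\beta_0\ge0$ that dominates the density of $\mu$ and is supported close to $\operatorname{supp}\mu$. Then the solution of
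$$\partial_t\beta+\operatorname{div}(\beta f^*)=0,\qquad\beta(0,\cdot)=\beta_0,$$
is smooth and compactly supported in $[0,T]\times\Omega$. On $(t_\xi,T)$,
$$\Big|\frac d{dt}\big(\beta(t,Y_t)\det DY_t\big)\Big|=\big|\operatorname{div}(\beta(F-f^*))\big|\det DY_t\le C\Theta(\xi).$$

If $\xi\notin Z$, then either $\Theta(\xi)\ge c$ by (15), or $\beta$ vanishes at the stopping point. In both cases $\beta(T,\xi)\le C\Theta(\xi)$. Hence
$$\int_{Y_0(Z)}\beta_0=\int_Z\beta_0(Y_0)\det DY_0\ge\int_\Omega\beta(T,\cdot)-C\int_\Omega\Theta\ge\int\beta_0-C\mathcal R_{2,1}(J).$$
It follows that $\mu(\mathbb R^n\setminus Y_0(Z))\le C\mathcal R_{2,1}(J)$. Lemma 1, (15) and the Jacobian bound give $\int_{Y_0(Z)}L\,d\mu\le C\mathcal R_{2,1}(J)$. Since $L$ is bounded, the first statement follows.

**Part 2 of Proof:** The case $s\ge2$ follows from Part 1. Otherwise, let $\tilde V$ be a smooth extension of $V^*|_{\bar Q}$, and let $X_t,X_t^*$ be the flows of $\pi_J,\pi_{\tilde V}$. The latter controller is optimal from $\operatorname{supp}\mu$. Differentiating $J$ along both flows gives, as in [1, Prop. 1],
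$$L(\pi_J,\cdot)\le\int_0^T\big(E_J(t,X_t)-E_J(t,X_t^*)\big)dt+|e(T,X_T)|+|e(T,X^*_T)|.$$
Apply Lemma 3 with $\sigma=s$ to each term, and conclude as in Part 1 of the proof of Theorem 1.

**Part 3 of Proof:** Here $\mu(S)=1$. Repeat the construction of Theorem 1 with $\tilde V$ in place of $V_\rho$ and with $\psi=\psi_\rho$. The analysis of the closed loop is unchanged, so only the norms need checking.

First, $\mathcal R_{s,p}(J_0)\to0$ as $\lambda\to0$ in Lemma 4, because the input remains unsaturated on $\bar Q$. Next, in the moving coordinates,
$$E_{J_0+\phi}-E_{J_0}=\partial_t\phi-\tfrac12|b^\top\nabla_y\phi|^2.$$
By Lemma 2(a) and (1), this has $W^{s,p}$ norm $O(\delta^{2-s})$, uniformly in $\eta$.

Finally, $w\mapsto\min_{u\in U}(\frac12|u|^2+w^\top u)$ has the bounded Lipschitz gradient $P_U(-w)$. Hence the derivatives of $E_{J_0+\psi_\rho}-E_{J_0}$ of order $j\le2$ are $O(\rho^{-j})$ a.e., and they are supported on a set of measure $O(\rho^r)$. The $W^{s,p}$ norm of this difference is thus $O(\rho^{r/p-s})$, which tends to zero. The terminal term $\psi_\rho(T,\cdot)$ has norm $O(\rho^{1+r/p-s})$. Since $\phi$ and $\psi_\rho$ act on disjoint time intervals, their effects on the residual add. ∎

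## V. Interpretation of the Performance Bounds

An error that is small in an integral norm can cause a large expected loss only by concentrating trajectories where its gradient is large. Estimate (11) shows that concentrating them is cheap when $s<2$. Estimate (13) shows that steering the concentrated trajectories is cheap when $(s-1)p\le r$. Trajectories cannot be concentrated across leaves, which is why $r$ appears rather than $n$ or $m$.

For the mean-square spaces $H^s=W^{s,2}$, suppose that $\mu(S)>0$ and $V^*\in H^2(Q)$. If $r\ge2$, the $H^2$ error gives a guarantee and no $H^s$ error with $s<2$ does. If $r=1$, the guarantee holds exactly for $s>3/2$.

When $V^*$ has a kink across a hypersurface, its $W^{2,p}$ distance to every candidate is infinite. Proposition 1 remains useful in this case. If $\Lambda$ is a semiconcavity constant of $V^*$, its right-hand side tends to zero along the mollifications $V_\rho$.

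The next example shows that the threshold need not be sharp when $\mu(S)=0$.

**Example 1.** Let $\dot x=u$, $U=[-1,1]^n$, $\ell=0$ and $g=2\sum_ix_i$. Then $V^*=g-\frac{3n}2(T-t)$, $r=n$ and $S=\emptyset$. Writing $\mathbf 1=(1,\dots,1)^\top$, we have $\pi_J=-\mathbf 1$ wherever $|\nabla e|\le1$. Thus $L(\pi_J,x)=0$ unless $|\nabla e|>1$ somewhere on the segment $(t,x-t\mathbf 1)$. Slicing along these segments and using the one-dimensional Sobolev embedding gives $\bar L(\pi_J)\le C\|e\|^p_{W^{s,p}(Q)}$ whenever $(s-1)p>1$, in every dimension.

## VI. Examples

**Example 2.** Consider the chain of integrators $\dot x_1=x_2,\dots,\dot x_n=u$, with $U=[-1,1]$, $\ell=|x|^2/2$ and $g=0$. Here $m=1$ and $r=n$. The VF is convex and semiconcave in $x$, and the HJB equation then gives $V^*\in W^{2,\infty}(Q)$. Since $\nabla V^*(0,0)=0$, the set $S$ contains a ball about the origin. Let $\mu$ be uniform on that ball.

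Theorem 1 gives $\bar L(\pi_J)\le C\|J-V^*\|_{H^2(Q)}^2$. However, for $n\ge2$ and any $s<2$, there are polynomials converging to $V^*$ in $H^s(Q)$ whose inputs converge, in the sense of (4), to the constant input $u=1$.

**Example 3.** For $s=2$, the exponent in (3) cannot be increased in general. Let $n\ge2$, $\dot x=u$, $\ell=g=0$ and $T=2$. Let $U$ be the closed unit ball and $\mu$ the uniform distribution on it. Then $V^*=0$. The candidate $J=\varepsilon x_1$, with $\varepsilon\le1$, has loss $\varepsilon^2$, which settles $p\ge2$.

For $p\le2$, use the construction of Theorem 1 with $J_0=0$, $\tau=1/2$, $\kappa\equiv(1,0,\dots,0)^\top$ and a single cell of size $\delta$ at the origin. Lemma 2 gives $\|\phi\|^p_{W^{2,p}}\le C\delta^n$. By (13) with $s=2$, and Mazur's lemma when $p=n=2$, the norm $\|\psi\|_{W^{2,p}}$ can be made arbitrarily small. For small $\eta$, the loss on $\mathcal C(0,\theta\delta)$ is at least $1/4$. Hence
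$$\|J-V^*\|^p_{W^{2,p}(Q)}\le C\delta^n,\qquad\bar L(\pi_J)\ge c\delta^n.$$
The loss from the origin does not tend to zero with $\delta$, so the averaging in (3) cannot be removed.

## VII. Conclusion

For class A problems with $V^*\in W^{s,p}$ and $\mu(S)>0$, convergence of smooth candidates in $W^{s,p}$ guarantees vanishing expected loss exactly when $s\ge2$ or $(s-1)p>r$. For smooth VFs with unsaturated optimal feedback, the threshold for the residual is $\min\{2,r/p\}$. We have not treated the borderline case $sp=r$, $s<2$ for the residual. In both settings two integrable derivatives suffice in every dimension, although the constants depend on the problem and may grow with the dimension. This gives a closed-loop reason to include second derivatives in training losses.

## Appendix A: A Bound Uniform Over Controllers

**Lemma 3.** *Consider a class A problem. Let $K\subset O\cap\operatorname{supp}\mu$ be compact, $1\le p<\infty$ and $\sigma p>r$. There is $C_K$ such that for all controllers $\kappa$, all $t\in[0,T]$ and all $v\in W^{\sigma,p}(\Omega)$,*
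$$\|v\circ X_t^\kappa\|_{L^p(K)}\le C_K\|v\|_{W^{\sigma,p}(\Omega)}.$$

*Proof.* If $r=n$, this is the Sobolev embedding, so assume $r<n$. Since the velocity sets are compact and convex, the union of the graphs of admissible trajectories from $K$ is compact. It lies in $[0,T]\times O$. Cover it by finitely many open boxes $W_i$ with adapted coordinates $(t,y_i,z_i)$ that extend past their closures.

Divide $[0,T]$ into $N$ closed intervals so short that, on each of them, every trajectory from $K$ stays in a single box. For a sequence $I=(i_1,\dots,i_N)$, let $K_I$ consist of the $x\in K$ whose trajectory under $\kappa$ lies in $W_{i_k}$ on the $k$-th interval, for every $k$. These sets cover $K$, and their number is independent of $\kappa$. On the $k$-th interval, $z_{i_k}$ has a constant value $\zeta_k(x)$ along the trajectory. We claim that for Borel sets $A\subset\mathbb R^{n-r}$,
$$|\{x\in K_I:\zeta_k(x)\in A\}|\le C|A|.\tag{16}$$

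For $k=1$ this is Fubini's theorem in the first box. By compactness, each $W_i\cap W_j$ is covered by finitely many sets on which $z_i$ is a Lipschitz function of $z_j$. Hence $\zeta_{k+1}(x)\in A$ confines $\zeta_k(x)$ to a set of measure at most $C|A|$, and (16) follows by induction.

Extend $v$ to $\mathbb R^n$. In the time $t$ slice of $W_i$, put $v_i(z):=\operatorname{ess\,sup}_y|v(y,z)|$. Slicing and the Sobolev embedding in $\mathbb R^r$ give $\|v_i\|_{L^p}\le C\|v\|_{W^{\sigma,p}(\Omega)}$, uniformly in $t$. For $t$ in the $k$-th interval, $|v(X_t^\kappa(x))|\le v_{i_k}(\zeta_k(x))$ for a.e. $x\in K_I$. Apply (16) and sum over $I$. ∎

## Appendix B: Making the Linearization Controllable

The linearization along an optimal trajectory may reach fewer than $r$ directions. Sontag [15] and Coron [16] showed that generic inputs remove this degeneracy. We need a version in which the perturbation comes from the candidate VF. Recall $F_J$ from (8).

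**Lemma 4.** *For a class A problem there is a polynomial $\Pi(t,x)$ with the following property. For every candidate $J$ and a.e. $\lambda\in(0,1)$, the candidate $J_\lambda:=(1-\lambda)J+\lambda\Pi$ satisfies*
$$\operatorname{span}\{\mathrm{ad}^j_{F_{J_\lambda}}b_i(0,x):j\ge0,\ i\le m\}=\mathcal L_0(x)$$
*on an open subset of $O$ of full measure.*

*Proof.* All these brackets take values in $\mathcal L_0(x)$, so it suffices to find $r$ independent ones.

Krener's lemma [17] states the following. If a family of vector fields on a $d$-manifold generates a Lie algebra of rank $d$ at a point, then some composition of $d$ of their flows from that point has rank $d$, as a function of the durations, at some positive durations. Fix $x_1\in O$, and apply this to the fields $\partial_t+a+Bu$, $u\in\mathbb R^m$, on the leaf through $(0,x_1)$.

We obtain a piecewise constant input on an interval $[0,t_*]$, with values $u^0,\dots,u^r$. The derivatives of its endpoint with respect to the $r$ switching times $t_j$ are independent. They equal $\Phi(t_*,t_j)B(x(t_j))(u^{j-1}-u^j)$, where $\Phi$ is the transition matrix of the linearization. Hence the controllability Gramian of the linearization has rank at least $r$. The Gramian depends continuously on the input in $L^1$, so the same holds for some polynomial input $u(t)$, which need not lie in $U$. Its trajectory $x(t)$ is analytic.

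Put $q(t):=-[B(B^\top B)^{-1}](x(t))\,u(t)$ and $\Pi(t,x):=q(t)^\top x$. Then $(t,x(t))$ is an integral curve of $F_\Pi$. The linearization of $F_\Pi$ differs from the open-loop linearization by a linear state feedback, which does not change the reachable subspace. If $\Psi(t)$ is its transition matrix from time $0$, the columns of $\Psi(t)^{-1}B(x(t))$, $t\in[0,t_*]$, therefore span at least $r$ dimensions.

These columns are analytic in $t$, and their derivatives at $0$ are the vectors $\mathrm{ad}^j_{F_\Pi}b_i(0,x_1)$. So $r$ of these vectors are independent. They involve finitely many derivatives of $q$ at $0$, and we may replace $q$ by a Taylor polynomial.

Choose an $r\times r$ minor of these $r$ brackets that is nonzero at $(0,x_1)$. For any candidate $J$, let $\Delta_J(x)$ be the same minor formed with $F_J$ at $(0,x)$. The function $\Delta_\Pi$ is analytic and not identically zero, so it is nonzero a.e. At each such $x$, the map $\lambda\mapsto\Delta_{J_\lambda}(x)$ is a polynomial that is nonzero at $\lambda=1$. By Fubini's theorem, for a.e. $\lambda$ the open set $\{x:\Delta_{J_\lambda}(x)\ne0\}\subset O$ has full measure. ∎
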